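# Sampling matchings in parallel by thinning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a matching of any simple graph on $n$ vertices can be sampled, within variation distance $\epsilon$ of the uniform distribution on matchings of all sizes, in time polylogarithmic in $n/\epsilon$ with a number of processors polynomial in $n/\epsilon$. This RNC generator is the main claim of a 1996 report of Díaz, Serna and Spirakis. Our algorithm repeatedly accepts a few edges and lowers the weights of the others. Each such pass is computed by a contracting iteration.

## 1 Introduction

An *almost uniform generator* for matchings receives a graph and a number $\epsilon>0$, and returns a random matching whose distribution is within variation distance $\epsilon$ of uniform. It is an *RNC generator* if it takes time polylogarithmic in $n/\epsilon$ on a number of processors polynomial in $n/\epsilon$.

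A sequential polynomial time generator is due to Jerrum and Sinclair [JS89]. Following a prescribed trajectory of a Markov chain on matchings can be P-complete [Ten95, DSS96], so Díaz, Serna and Spirakis turned to a genetic system, and stated that an RNC generator exists [DSS96, Theorem 8]. Their argument has a gap: its Lemma 2 assumes that the transition matrices of different generations have a common eigenbasis. The abstract of a later version offers only empirical evidence of fast convergence [DSS98].

We know of no earlier complete proof. Harris et al. [HKL+26] obtain depth $\tilde O(\Delta^4)$ for maximum degree $\Delta$. The closest result, by Miao and Yin [MY26], has near-linear work and depth $\tilde O(\min\{\Delta,m^{1/3},\sqrt n\})$ on graphs with $m$ edges.

We prove the statement for all graphs. Apart from elementary facts, we use only the Heilmann–Lieb theorem, matrix inversion in NC, and the stationary distribution of the Langevin diffusion. Our exponents are large, and we do not recover the figures of $O(\log n)$ steps and $O(n^7)$ processors given in [DSS96] before the theorem.

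A graph with one edge shows the idea. The edge must appear with probability $1/2$. We may accept it with probability $1/10$, and otherwise lower its weight from $1$ to $4/5$ and postpone the decision, since $\frac1{10}+\frac9{10}\cdot\frac49=\frac12$. Any other small acceptance probability would do, with another weight. So when our estimate of an edge's probability changes a little, *we can keep the discrete decision and correct only the weight*. Decisions then change only after large corrections. These can be charged to a squared error, and a variance bound makes that error contract.

Accepting edges while lowering weights is a form of negative-fields localization [CE22]. Fixing the randomness and iterating on a whole trajectory is the method of [SL19, AHL+23, ACV24, LY25], and a random order is used for parallel sampling in [AGR24]. Other borrowed ingredients are credited where they appear. To our knowledge, the new ones are the rule for keeping decisions and the estimation of edge probabilities from a log-concave determinantal density.

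Section 2 defines the thinning sweep. Section 3 proves that its parallel version converges. Section 4 estimates edge probabilities in RNC and assembles the generator. Section 5 deduces an approximate counting algorithm and lists open problems.

## 2 The thinning step and the parallel sweep

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. For weights $w\in[0,1]^E$ and a matching $M$, put
$$w(M)=\prod_{e\in M}w_e,\qquad Z(w)=\sum_M w(M),\qquad \Pi_w(M)=\frac{w(M)}{Z(w)}.$$
For $S\subseteq V$, let $w-S$ be $w$ with weight zero on all edges meeting $S$. We regard an edge as a set of two vertices. The probability of $e$ under $\Pi_w$ is
$$p_e(w)=w_e\,Z(w-e)/Z(w)\le w_e .$$

Take $0\le a<1$ and $p=p_e(w)$, and let $w'$ be $w$ with $w_e$ multiplied by $1-a$. Splitting $\Pi_w(M)$ in the proportions $a\mathbf 1_{e\in M}$ and $1-a\mathbf 1_{e\in M}$ gives the *thinning identity*
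$$\Pi_w=ap\,(e+\Pi_{w-e})+(1-ap)\,\Pi_{w'}. \tag{1}$$
Here $A+\Pi$ denotes the distribution of a sample of $\Pi$ with the edge or edges $A$ added.

A sweep applies (1) to every edge, in an order $e_1,\dots,e_m$. It is described by a *record* $(a_t,\xi_t)_{t\le m}$, where $\xi_t\in\{0,1\}$. The record determines weights $w(1)=w,w(2),\dots,w(m+1)$ as follows. At position $t$, multiply the weight of $e_t$ by $1-a_t$. If $\xi_t=1$, also *accept* $e_t$ and give weight zero to all edges meeting it, itself included. This makes sense even when the accepted edges do not form a matching.

Fix an integer $J\ge\log_2 n$ and put $\gamma=cJ^{-6}$, where $c\le1/6$ is a small positive rational constant. The letter $C$ denotes absolute constants independent of $c$. Suppose that all weights are at most $1-\sigma$, with $\sigma>0$, and put $\delta=\gamma\sigma$.

An *estimate* of a probability is a random number in $[0,1]$ with mean absolute error at most $2^{-J}$. Section 4 shows how to compute the estimates we need.

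**Definition of the parallel sweep:**

Choose a uniformly random order $e_1,\dots,e_m$ and independent uniform numbers $U_1,\dots,U_m\in[0,1]$. Put $w^0(t)=w$ for all $t$. In each round $k=1,\dots,J$, do the following for all $t$ in parallel.

1. Using fresh random bits, compute an estimate $x_t^k$ of $p_{e_t}(w^{k-1}(t))$.
2. If $k\ge2$ and $\max(x_t^k,x_t^{k-1})\le(1+1/J)\min(x_t^k,x_t^{k-1})$, *keep* $r_t^k=r_t^{k-1}$. Otherwise *reset* $r_t^k=x_t^k$.
3. Put $a_t^k=\delta r_t^k/x_t^k$, where $0/0=1$. Put $\xi_t^k=1$ if $U_t<\delta r_t^k$, and $\xi_t^k=0$ otherwise.

The record $(a_t^k,\xi_t^k)_{t\le m}$ determines the weights $w^k(t)$ and a set $A^k$ of accepted edges. The sweep returns $A^J$ and $w^J(m+1)$.

For the analysis only, we add a round $J+1$, denoted by $*$. It treats $t=1,\dots,m$ sequentially, and replaces step 1 by the exact value for its own weights,
$$x_t^*=p_{e_t}(w^*(t)).$$
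Steps 2 and 3 are unchanged. As $(1+1/J)^J<3$, in all rounds $1\le k\le J+1$ we have
$$x_t^k/3\le r_t^k\le3x_t^k,\qquad \delta/3\le a_t^k\le3\delta\le1/2. \tag{2}$$

Let $\mathcal F_t$ be generated by the edges, the numbers $U_i$ and the estimation bits of all rounds, at the positions $i<t$. Let $\mathcal G_t$ also include $e_t$ and the estimation bits of all rounds at position $t$. No position uses information from later positions. Hence, in every round including $*$:

- $w^k(t)$ is determined by $\mathcal F_t$, and given $\mathcal F_t$ the edge $e_t$ is uniform among the $m-t+1$ remaining edges;
- $x_t^k,r_t^k,a_t^k$ are determined by $\mathcal G_t$, and $U_t$ is independent of $\mathcal G_t$.

**Lemma 1.** *We have $\mathbb E[A^*+\Pi_{w^*(m+1)}]=\Pi_w$. Moreover, for $i<t\le m+1$,*
$$\mathbb E[p_{e_i}(w^*(t))\mid\mathcal G_i]\le x_i^*.$$

*Proof.* Let $Q_t=\{e_j: j<t,\ \xi_j^*=1\}+\Pi_{w^*(t)}$. Given $\mathcal G_t$, round $*$ accepts $e_t$ with probability $\delta r_t^*=a_t^*x_t^*$. By (1), $\mathbb E[Q_{t+1}\mid\mathcal G_t]=Q_t$, which proves the first claim. The second follows from the same martingale property, since $e_i$ has probability $x_i^*$ under $Q_i$ and at least $p_{e_i}(w^*(t))$ under $Q_t$. □

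## 3 Analyzing the convergence of the sweep

We have to show that round $J$ is close to round $*$. We start from two known variance bounds. The first follows from [CCC+25, Theorem 1.14], and we prove it by the Bochner method of [BCDP06]. The second is a standard switching argument; see [AASV21, CCZ26] for bounds of this kind.

**Lemma 2.** *Let all weights be at most $1-\sigma$, and let $M$ have distribution $\Pi_w$.*

*(a) For $b\in\mathbb R^E$, the function $f_b(M)=\sum_{e\in M}b_e$ satisfies $\operatorname{Var}f_b\le\sigma^{-1}\sum_ep_e(w)b_e^2$.*

*(b) For $S\subseteq V$, the number $X$ of vertices of $S$ covered by $M$ satisfies $\operatorname{Var}X\le2\,\mathbb EX$.*

*Proof.* (a) Discard the edges of weight zero. Given a function $F$ on matchings, put $g_e(M)=F(M+e)-F(M)$ if both ends of $e$ are uncovered, and $g_e(M)=0$ otherwise. Define
$$L_eF(M)=\begin{cases}F(M)-F(M-e)&\text{if }e\in M,\\ -w_eg_e(M)&\text{otherwise.}\end{cases}$$
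The operator $L_e$ is self-adjoint on $L^2(\Pi_w)$, and
$$\langle F,L_eF\rangle=w_e\mathbb Eg_e^2,\qquad \|L_eF\|^2=(w_e+w_e^2)\mathbb Eg_e^2.$$
If $e$ and $f$ are disjoint, then $L_e$ and $L_f$ commute and are positive semidefinite, so $\langle L_eF,L_fF\rangle\ge0$. If they share exactly one vertex, then $(L_eF)(L_fF)=w_ew_fg_eg_f$. For $L=\sum_eL_e$ we obtain
$$\|LF\|^2\ge\mathbb E\Big[\sum_v\Big(\sum_{e\ni v}w_eg_e\Big)^2+\sum_e(w_e-w_e^2)g_e^2\Big]\ge\sigma\langle F,LF\rangle.$$
So the nonzero eigenvalues of $L$ are at least $\sigma$. Its kernel consists of the constants, and therefore
$$\sigma\operatorname{Var}f_b\le\langle f_b,Lf_b\rangle=\sum_ep_e(w)b_e^2.$$

(b) Take an independent copy $M'$, with count $X'$, and condition on $M\cap M'$ and $M\triangle M'$. Each path or cycle of $M\triangle M'$ can be divided between $M$ and $M'$ in two ways, and these choices are independent and uniform. A cycle contributes nothing to $X-X'$. A path contributes $\pm j$, where $j\in\{0,1,2\}$ is at most the number of its ends in $S$. There are at most $X+X'$ such ends in total. Thus $2\operatorname{Var}X=\mathbb E(X-X')^2\le2\,\mathbb E(X+X')=4\,\mathbb EX$. □

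We compare weight vectors by the Euclidean distance between the square roots of their edge probabilities:
$$d(w,w')^2=\sum_e\Big(\sqrt{p_e(w)}-\sqrt{p_e(w')}\Big)^2.$$

**Lemma 3.** *Let all entries of $w$ and $w'$ be at most $1-\sigma$.*

*(a) If $w'_e=w_e\exp(b_e)$ and $|b_e|\le\sigma$ for all $e$, then both $d(w,w')$ and the variation distance $\|\Pi_w-\Pi_{w'}\|$ are at most $\sigma^{-1}\big(\sum_ep_e(w)b_e^2\big)^{1/2}$.*

*(b) For $S\subseteq V$ we have $d(w,w-S)^2\le CJ^2|S|/\sigma$.*

*Proof.* Discard the edges of weight zero, and move along the curve of weights $w_e\exp(sb_e)$. In both parts below, the weights stay at most $1-\sigma$. The derivative of $p_e$ in $s$ is $\dot p_e=\operatorname{Cov}(f_b,\mathbf 1_{e\in M})$. With $u_e=\dot p_e/p_e$, Cauchy–Schwarz and Lemma 2(a) give
$$\sum_ep_eu_e^2=\operatorname{Cov}(f_b,f_u)\le\Big(\operatorname{Var}f_b\cdot\sigma^{-1}\sum_ep_eu_e^2\Big)^{1/2}.$$
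Hence the speed of the vector $(\sqrt{p_e})_e$ satisfies
$$\text{speed}^2=\frac14\sum_ep_eu_e^2\le\frac{\operatorname{Var}f_b}{4\sigma}. \tag{3}$$

(a) For $0\le s\le1$ put $\rho(s)=(\sum_ep_eb_e^2)^{1/2}$. By (3) and Lemma 2(a), the speed is at most $\rho/(2\sigma)$. Since $|b_e|\le\sigma$, this gives $|\dot\rho|\le\rho/2$, so $\rho(s)\le2\rho(0)$. The speed is therefore at most $\rho(0)/\sigma$. The speed of the distribution in variation distance is $\frac12\mathbb E|f_b-\mathbb Ef_b|\le\rho/(2\sqrt\sigma)$, which obeys the same bound.

(b) Take $b_e=-|e\cap S|$, so that $f_b=-X$ and the weights tend to $w-S$ as $s\to\infty$. Along the curve, $\mathbb EX\le|S|\min(1,ne^{-s})$. By (3) and Lemma 2(b),
$$d(w,w-S)\le\sqrt{\frac{|S|}{2\sigma}}\int_0^\infty\sqrt{\min(1,ne^{-s})}\,ds=\sqrt{\frac{|S|}{2\sigma}}\,(\ln n+2).\qquad □$$

The next lemma is the reason for step 2 of the sweep. It bounds the change in an acceptance probability by a *squared* error. For $1\le k\le J$ put
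$$H_t^k=\sum_{j=k}^J\Big(\sqrt{x_t^j}-\sqrt{x_t^*}\Big)^2.$$

**Lemma 4.** *We have $|r_t^k-r_t^*|\le CJ^2H_t^k$ and $x_t^*(a_t^k-a_t^*)^2\le C\delta^2J^2H_t^k$.*

*Proof.* Omit $t$ and write $H=H_t^k$. Suppose first that there is no reset in rounds $k+1,\dots,J+1$. Then $r^k=r^*$, and $x^k$ and $x^*$ are within a factor $3$ of each other. If they vanish, we are done. Otherwise $a^*=a^kx^k/x^*$, so
$$x^*(a^k-a^*)^2=(a^k)^2\,\frac{(x^*-x^k)^2}{x^*}\le9\delta^2(1+\sqrt3)^2H.$$

Now suppose that there is a reset in a round $j>k$. Let $y$ be the larger of $\sqrt{x^j}$ and $\sqrt{x^{j-1}}$. These two numbers differ by at least $y/(4J)$, and both are within $\sqrt H$ of $\sqrt{x^*}$. Thus $y\le8J\sqrt H$, and so $x^*,x^k\le100J^2H$. Both claims follow from (2). □

**Theorem 1.** *On weights $w$ bounded by $1-\sigma$, the parallel sweep returns a set $A$ and weights $w'\le(1-\gamma\sigma/3)w$ such that*
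$$\big\|\mathbb E[A+\Pi_{w'}]-\Pi_w\big\|\le8\sqrt{Jm2^{-J}}.$$

*Proof.* The bound on $w'$ follows from (2). We measure the errors of the estimates and of the records by
$$T_k=\mathbb E\sum_tH_t^k,\qquad D_k=\mathbb E\sum_t\Big[\frac{J^2}{\sigma}|\xi_t^k-\xi_t^*|+\frac1{\sigma^2}x_t^*(a_t^k-a_t^*)^2\Big].$$

*From estimates to records.* Given $\mathcal G_t$, the bits $\xi_t^k$ and $\xi_t^*$ differ with probability $\delta|r_t^k-r_t^*|$. Since $\delta=\gamma\sigma$, Lemma 4 gives
$$D_k\le C\gamma J^4T_k. \tag{4}$$

*From records to weights.* Fix $t\le m+1$. Let $S$ and $S^*$ be the sets of vertices covered by the edges accepted before position $t$ in rounds $k$ and $*$. Let $\bar w$ be $w$ with the weight of each $e_i$, $i<t$, multiplied by $1-a_i^k$. Then $w^k(t)=\bar w-S$.

We pass from $w^*(t)$ to $\bar w-S^*$ by multiplying the weight of each $e_i$, $i<t$, by $(1-a_i^k)/(1-a_i^*)$. The logarithm of this factor has absolute value at most $2|a_i^k-a_i^*|\le6\delta\le\sigma$. Apply Lemma 3(a) and then Lemma 1, recalling that $a_i^k-a_i^*$ is determined by $\mathcal G_i$:
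$$\mathbb E\,d(w^*(t),\bar w-S^*)^2\le\frac4{\sigma^2}\,\mathbb E\sum_{i<t}p_{e_i}(w^*(t))(a_i^k-a_i^*)^2\le4D_k. \tag{5}$$
Next we pass from $\bar w-S^*$ to $\bar w-S$ through $\bar w-(S\cup S^*)$, applying Lemma 3(b) twice. As $|S\triangle S^*|\le2\sum_i|\xi_i^k-\xi_i^*|$, we conclude that
$$\mathbb E\,d(w^k(t),w^*(t))^2\le CD_k. \tag{6}$$

*From weights to estimates.* Let $1\le k<J$. Given $\mathcal F_t$, the edge $e_t$ is uniform among $m-t+1$ edges. Using $(\sqrt x-\sqrt y)^2\le|x-y|$ for the estimation error, we get
$$\mathbb E\Big(\sqrt{x_t^{k+1}}-\sqrt{x_t^*}\Big)^2\le2\cdot2^{-J}+\frac{2\,\mathbb E\,d(w^k(t),w^*(t))^2}{m-t+1}.$$
By (6) and (4), the sum of this over $t$ is at most $2m2^{-J}+C\gamma J^5T_k$. Now sum over the rounds $k+1,\dots,J$. Since $T_k$ is nonincreasing in $k$,
$$T_{k+1}\le2Jm2^{-J}+C\gamma J^6T_k.$$
Choose $c$ so that the coefficient of $T_k$, here and in (4), is at most $1/2$. From $T_1\le Jm$ we obtain $D_J\le T_J\le6Jm2^{-J}$.

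*The last round.* Take $k=J$ and $t=m+1$. Except with probability at most $D_J$, we have $A^J=A^*$, and then $w'=\bar w-S^*$. By Lemma 3(a), the bound (5) also holds for the variation distance. By Lemma 1, the distance in the statement is thus at most $\min(1,D_J+2\sqrt{D_J})\le3\sqrt{D_J}$. □

## 4 NC simulation

It remains to compute the estimates. Let $q_v(w)=Z(w-v)/Z(w)$ be the probability that $v$ is uncovered. Then
$$p_{uv}(w)=w_{uv}\,q_u(w)\,q_v(w-u). \tag{7}$$
We say that a quantity is *estimable* if, given $\eta\in(0,1/2]$, it can be approximated with mean absolute error $O(\eta)$ in time polylogarithmic in $n/\eta$ on a number of processors polynomial in $n/\eta$. Input weights are rationals of polylogarithmic length.

For small weights we combine the determinant identity of Godsil and Gutman [GG81] with parallel Langevin sampling [SL19, ACV24]. We prove the cases we need.

**Lemma 5.** *For $w\in[0,1/4]^E$, the probability $q_v(w)$ is estimable.*

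*Proof.* Order the vertices. For $z\in\mathbb R^E$, let $B(z)$ be the skew-symmetric matrix with entry $\sqrt{w_e}\,z_e$ at $(i,j)$ for each edge $e=ij$ with $i<j$, and zero at non-edges. Skew-symmetry implies that $\det(I+B)>0$ and that $R=(I+B)^{-1}$ has operator norm at most $1$.

For a standard Gaussian $z$ we have $\mathbb E\det(I+B(z))=Z(w)$. Indeed, the term of a permutation with a cycle longer than two is zero or has degree one in some $z_e$, while a transposition along $e$ contributes $w_ez_e^2$. By Cramer's rule and the same identity for $G-v$,
$$q_v(w)=\mathbb E_\nu R_{vv},\qquad\text{where}\quad \nu(dz)\propto e^{\phi(z)-|z|^2/2}dz,\quad\phi(z)=\ln\det(I+B(z)).$$

The derivatives of $\phi$ in a direction $u$ satisfy
$$\partial_u\phi=\operatorname{tr}(RB(u)),\qquad|\partial_u^2\phi|=|\operatorname{tr}(RB(u)RB(u))|\le\|B(u)\|_F^2\le|u|^2/2.$$
Thus $\nabla\phi$ is $\frac12$-Lipschitz, vanishes at $0$, and has all coordinates in $[-1,1]$. Also $|R_{vv}|\le1$, and $R_{vv}$ is $1$-Lipschitz because $\partial_uR=-RB(u)R$. Integration by parts gives $\mathbb E_\nu|z|^2=m+\mathbb E_\nu\langle z,\nabla\phi(z)\rangle$, whence $\mathbb E_\nu|z|^2\le2m$.

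The Langevin diffusion $dY=(\nabla\phi(Y)-Y)\,ds+\sqrt2\,dW$ has stationary distribution $\nu$ [RT96]. Start it from $\nu$, and compare it with the sequence
$$z_0=0,\qquad z_{i+1}=(1-h)z_i+h\nabla\phi(z_i)+g_i,\qquad g_i=\sqrt2\,(W_{(i+1)h}-W_{ih}).$$
The update is $(1-h/2)$-Lipschitz in $z_i$. In time at most $h\le1$, the diffusion moves by $O(\sqrt{mh})$ in $L^2$. Since its drift is Lipschitz,
$$\|z_{i+1}-Y_{(i+1)h}\|_{L^2}\le(1-h/2)\|z_i-Y_{ih}\|_{L^2}+Ch\sqrt{mh}.$$
For $h=\eta^2/m$ and $N=\lceil2h^{-1}\ln(m/\eta)\rceil$, it follows that $\|z_N-Y_{Nh}\|_{L^2}=O(\eta)$. The average of $\lceil\eta^{-2}\rceil$ independent copies of $R_{vv}(z_N)$ therefore has mean error $O(\eta)$.

To compute $z_N$ in parallel, write the recurrence as the fixed point equation
$$z_i=\sum_{j<i}(1-h)^{i-1-j}\big(h\nabla\phi(z_j)+g_j\big),\qquad0\le i\le N.$$
The right side is a $\frac12$-contraction in the norm $\max_i|z_i|$. Leaving out the gradients gives a starting point within $\sqrt m$ of the solution, so $O(\log(n/\eta))$ iterations reach accuracy $\eta$. An iteration consists of sums and $N$ simultaneous matrix inversions, which are in NC [Csa76, BCP83].

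Finally, $O(\log(n/\eta))$ bits of precision suffice. Draw the Gaussians from a polynomial size table of quantiles, and keep $B$ skew-symmetric when rounding it. All quantities are then polynomially bounded. By the contraction and $\|R\|\le1$, rounding errors grow by at most a fixed polynomial factor. □

We reach larger weights by extrapolation, in the spirit of [Bar16]. Extrapolation from small positive weights is used for matchings in [YZ26].

**Lemma 6.** *For $w\in[0,1]^E$, the probabilities $q_v(w)$ and $p_e(w)$ are estimable.*

*Proof.* Let $\alpha_G(x)=\sum_M(-1)^{|M|}w(M)x^{n-2|M|}$. The theorem of Heilmann and Lieb [HL72] says that, for nonnegative weights, $\alpha_G$ has only real zeros, and that the zeros of $\alpha_{G-v}$ weakly interlace them. Both polynomials are monic, so
$$\frac{\alpha_{G-v}(x)}{\alpha_G(x)}=\sum_k\frac{\rho_k}{x-\tau_k},\qquad\tau_k\in\mathbb R,\quad\rho_k\ge0,\quad\sum_k\rho_k=1.$$
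Multiply by $x$, substitute $x=\sqrt{-y}$ with $y>0$, and take real parts. This gives
$$F(y):=\frac{q_v(w/y)}{y}=\sum_k\frac{\rho_k}{y+\tau_k^2}.$$

We interpolate at the nodes $y_j=4+j/\ell$, $0\le j\le\ell$. If $s\ge0$ and $P$ is the interpolating polynomial of $1/(y+s)$, then
$$1-(y+s)P(y)=\prod_j\frac{y_j-y}{y_j+s},$$
because the two sides agree at the nodes and at $-s$. So the error at $y=1$ is at most $(4/5)^{\ell+1}$. Averaging with the weights $\rho_k$, we get
$$\Big|q_v(w)-\sum_j\beta_jF(y_j)\Big|\le(4/5)^{\ell+1},\qquad\beta_j=\prod_{i\ne j}\frac{1-y_i}{y_j-y_i}.$$
Moreover,
$$\sum_j|\beta_j|\le\sum_j\frac{(4\ell)^\ell}{j!\,(\ell-j)!}=\frac{(8\ell)^\ell}{\ell!}\le24^\ell.$$
Take $\ell=\lceil\log_{5/4}(1/\eta)\rceil$. Use Lemma 5 to approximate all the $F(y_j)$ in parallel with mean error $O(\eta24^{-\ell})$, which is polynomial in $\eta$. This estimates $q_v(w)$. Clipping to $[0,1]$ and using (7) estimates $p_e(w)$. □

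We can now describe the generator. Assume that $\epsilon\le1/2$ is a power of two. Let $J=\lceil C_0\log_2(n/\epsilon)\rceil$ for a large constant $C_0$, and put
$$\theta_i=\frac{2n}{\epsilon}(1-\gamma/4)^i,\qquad\sigma_i=\frac1{1+\theta_i},\qquad\lambda_i=1-\sigma_i.$$
Let $K$ be the first index with $\theta_K\le\epsilon/(4m)$. Then $K=O(J^7)$.

**Definition of the generator:**

1. Give every edge the weight $\lambda_0$.
2. For $i=0,\dots,K-1$, run the parallel sweep with $\sigma=\sigma_i$, and continue with the weights it returns.
3. Output the union of the returned sets of edges if it is a matching, and the empty matching otherwise.

**Theorem 2.** *For every simple graph on $n$ vertices and every $\epsilon\in(0,1/2]$, a matching can be sampled within variation distance $\epsilon$ of the uniform distribution on all matchings, in time polylogarithmic in $n/\epsilon$ with a number of processors polynomial in $n/\epsilon$.*

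*Proof.* A graph without edges is trivial, so let $m\ge1$. Suppose that the weights before sweep $i$ are at most $\lambda_i$. By Theorem 1, afterwards they are at most $\lambda'=\lambda_i(1-\gamma\sigma_i/3)$, and
$$\frac{\lambda'}{1-\lambda'}=\theta_i\Big(1-\frac{\gamma}{3+\gamma\lambda_i}\Big)\le\theta_{i+1}.$$
Thus $\lambda'\le\lambda_{i+1}$, and Theorem 1 applies to every sweep.

There are four sources of error. For large $C_0$, each contributes at most $\epsilon/4$.

- The initial weights give each matching at least $\lambda_0^{n/2}\ge1-n\sigma_0/2\ge1-\epsilon/4$ times its uniform probability.
- Consider the edges returned so far, together with an exact sample for the current weights. By Theorem 1, applied conditionally on the earlier sweeps, the distribution of this set moves by at most $8K\sqrt{Jm2^{-J}}$ in total.
- The output omits the exact sample for the final weights. That sample is nonempty with probability at most $m\lambda_K\le\epsilon/4$.
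- To use only fair coins, obtain each order by sorting uniform keys, and read only $J$ bits of every key and every $U_t$. The thresholds $\delta r_t^k$ are independent of $U_t$, so some comparison is left undecided with probability at most $K(m^2+mJ)2^{-J}$.

The algorithm has $KJ=O(J^8)$ rounds. Each round makes $m$ simultaneous calls to Lemma 6 with $\eta=\Theta(2^{-J})$, and rounds the answers to $O(J)$ bits. All other numbers are then rationals with $J^{O(1)}$ bits. To form all the vectors $w^k(t)$, it suffices to know the position of each edge and the first position at which an accepted edge covers each vertex. These are computable in NC. Since $2^J$ is polynomial in $n/\epsilon$, the bounds follow. □

Theorem 8 of [DSS96] also asserts that its genetic system can be simulated in RNC. For the $O(\log n)$ generations used there, this is immediate: evaluate a complete binary tree of matings with independent leaves. The tree has polynomial size, and a mating is a local operation on two matchings. Our generator does not depend on that system.

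## 5 Conclusions and Open Problems

We have obtained an RNC almost uniform generator for the matchings of an arbitrary graph. Lemma 6 also gives the RNC approximation scheme asked for in [DSS96, Section 6].

**Corollary 1.** *For $\epsilon\in(0,1/2]$, the number of matchings of a simple graph can be approximated within relative error $\epsilon$, with probability at least $3/4$, within the resource bounds of Theorem 2.*

*Proof.* Let $\mathbf 1$ give every edge weight one, and let $V=\{v_1,\dots,v_n\}$. Then
$$\frac1{Z(\mathbf 1)}=\prod_{i=1}^nq_{v_i}(\mathbf 1-\{v_1,\dots,v_{i-1}\}).$$
Every factor is at least $1/n$, because $Z(w)=Z(w-v)+\sum_{e\ni v}w_eZ(w-e)\le nZ(w-v)$. Approximate the factors in parallel with mean error $\epsilon/(16n^3)$. By Markov's inequality, with probability at least $3/4$ all have relative error at most $\epsilon/(4n)$, which suffices. □

We leave open whether polylogarithmic time can be combined with the near-linear work of [MY26]. Our argument also does not cover perfect matchings, since both the variance bound and the estimator use bounded weights.
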